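\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{property}{Property}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\he}{\mathrm{h}}

\title[QUANTUM MEAN DIVERGENCES]{SHARP INEQUALITIES AMONG QUANTUM MEAN DIVERGENCE MEASURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Mean of Order $t$; Divergence Measures; Sandwiched R\'{e}nyi
Entropy; Fuchs--van de Graaf Inequalities; Information Inequalities.}

\subjclass[2020]{94A17; 81P17; 47A63; 26E60}

\begin{document}

\begin{abstract}
The sum of the \textit{means of order $t$} of two probability
distributions has a quantum counterpart, given by the
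\textit{sandwiched R\'{e}nyi conditional entropy}. We prove that, for
two positive semidefinite matrices of any size, it is a convex
function of $2^{-1/t}$ on the whole range $1/2\leqslant t\leqslant
\infty$. Consequently the normalized \textit{mean divergence measures}
of two quantum states are non-decreasing in the order. They pass from
one minus the \textit{fidelity}, through the \textit{quantum
Jensen-Shannon divergence}, to the \textit{trace distance}. For any two
orders this is the best possible lower bound for the higher order in
terms of the lower one, and equality holds only for erasure pairs. We
also find all linear reverse inequalities, and the exact joint range of
each measure with the fidelity and with the trace distance.
\end{abstract}

\maketitle

\section{Mean of Order $t$ for Positive Matrices}

Write $M_t(p,q)=\left((p^t+q^t)/2\right)^{1/t}$ for the mean of order
$t$ of two numbers $p,q\geqslant 0$. Taneja \cite{tan} obtained
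divergence measures by summing differences of such means over two
probability distributions, and arranged them in a chain of
inequalities. We study this comparison problem when the distributions
are replaced by matrices that need not commute.

Let $\rho,\sigma$ be positive semidefinite $n\times n$ matrices. A
\textit{state} is such a matrix with trace one. Throughout the paper
\[
\tfrac12\leqslant t\leqslant\infty,\qquad b=\frac1t-1\in[-1,1],\qquad
L=\ln 2 .
\]
For $t\neq 1,\infty$ put
\begin{equation}\label{defN}
N_t(\rho,\sigma)=\operatorname*{opt}_{\omega}
\left[\Tr\big(\omega^{b/2}\rho\,\omega^{b/2}\big)^t
+\Tr\big(\omega^{b/2}\sigma\,\omega^{b/2}\big)^t\right]^{1/t}.
\end{equation}
Here $\omega$ runs over the positive definite states, and opt means
supremum for $t<1$ and infimum for $t>1$. Put also
\[
N_1(\rho,\sigma)=\Tr(\rho+\sigma),\qquad
N_\infty(\rho,\sigma)=\min\{\Tr\omega:\ \omega\geqslant\rho,\
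\omega\geqslant\sigma\}.
\]
The \textit{quantum mean of order $t$} is the number
\[
M_t(\rho,\sigma)=2^{-1/t}N_t(\rho,\sigma).
\]
It is homogeneous of degree one. When $\Tr(\rho+\sigma)=1$, we have
\begin{equation}\label{NH}
N_t(\rho,\sigma)=e^{bH_t},
\end{equation}
where $H_t$ is the optimized \textit{sandwiched R\'{e}nyi conditional
entropy} \cite{mds,wwy} of the bit in the classical-quantum state
$\rho\oplus\sigma$. The orders $t\geqslant1/2$ are those for which the
sandwiched divergence satisfies data processing.

We shall use the following known facts. See \cite{mds,bei} and
\cite[Chapters 4--6]{tom}, together with \cite{hat} for the derivative
in (i) and \cite{spr} for the first formula in (iv).

\begin{property}\label{known}
\begin{itemize}
\item[(i)] The function $t\mapsto H_t$ is continuous and non-increasing
on $[1/2,\infty]$. Write $a_1=\rho$, $a_2=\sigma$ and
$k_i=\ln(a_1+a_2)-\ln a_i$, with logarithms taken on supports. Then
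\[
H_1=\sum_i\Tr a_ik_i,\qquad
\frac{dH_t}{dt}\Big|_{t=1}=-\frac12\Big(\sum_i\Tr a_ik_i^2-H_1^2\Big).
\]
\item[(ii)] $H_t$ does not decrease when one quantum channel is applied
to both $\rho$ and $\sigma$.
\item[(iii)] $M_t(\rho\oplus\rho',\sigma\oplus\sigma')
=M_t(\rho,\sigma)+M_t(\rho',\sigma')$. In particular
$M_t(\rho,\sigma)=\sum_jM_t(p_j,q_j)$ for diagonal matrices with entries
$p_j$ and $q_j$.
\item[(iv)] For states,
$M_{1/2}(\rho,\sigma)=\frac12\big(1+\|\rho^{1/2}\sigma^{1/2}\|_1\big)$
and $M_\infty(\rho,\sigma)=1+\frac12\|\rho-\sigma\|_1$.
\end{itemize}
\end{property}

\section{Quantum Mean Divergence Measures}

For two states we subtract the arithmetic mean $M_1=1$ from $M_t$, and
normalize so that orthogonal states have divergence one:
\begin{equation}\label{defd}
\delta_t(\rho\|\sigma)=\frac{M_t(\rho,\sigma)-1}{2^{1-1/t}-1}.
\end{equation}
The value at $t=1$ is the limit. For diagonal states these are, up to
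constants, the divergences of \"{O}sterreicher and Vajda \cite{osv}. If
$H_t$ belongs to the pair $(\rho/2,\sigma/2)$, then
$\delta_t=(2^b-e^{bH_t})/(2^b-1)$. Hence quantum channels do not
increase $\delta_t$. Four members of the family are of special
interest.

\medskip
\textbf{$\bullet$ Hellinger discrimination (one minus the fidelity)}
\[
\delta_{1/2}=h(\rho\|\sigma)=1-\|\rho^{1/2}\sigma^{1/2}\|_1 .
\]

\textbf{$\bullet$ Jensen-Shannon divergence}
\[
L\,\delta_1=I(\rho\|\sigma)=\Tr\Big[\frac{\rho\ln\rho+\sigma\ln\sigma}{2}
-\frac{\rho+\sigma}{2}\ln\frac{\rho+\sigma}{2}\Big].
\]

\textbf{$\bullet$ Square root -- arithmetic mean divergence}
\[
(\sqrt2-1)\,\delta_2=M_{SA}(\rho\|\sigma)=M_2(\rho,\sigma)-1 .
\]

\textbf{$\bullet$ Trace distance}
\[
\delta_\infty=\tfrac12\|\rho-\sigma\|_1 .
\]

\begin{example}\label{erasure}
Call two states an \emph{erasure pair} if $\rho=\tau+\rho_0$ and
$\sigma=\tau+\sigma_0$, where $\tau,\rho_0,\sigma_0\geqslant0$ have
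mutually orthogonal supports. By Property \ref{known}(iii),
$M_t=\Tr\tau+2^{1-1/t}\Tr\rho_0$. Thus $\delta_t=\Tr\rho_0$ for every
$t$, and this can be any number in $[0,1]$.
\end{example}

The inequalities $\delta_{1/2}\leqslant\delta_\infty$ and
$\delta_{1/2}\leqslant\delta_1$ go back to Fuchs and van de Graaf
\cite{fvg}, the second through Holevo's bound. For
$\delta_1\leqslant\delta_\infty$ see Bri\"{e}t and Harremo\"{e}s
\cite{brh} and Audenaert \cite{aud}. These three orders have closed
formulas. For commuting states the comparison of two general orders
reduces to a problem in one real variable. There the extremal role of
erasures is known from the work of Guill\'{e}n i F\`{a}bregas, Land and
Martinez \cite{glm} and Alsan \cite{als}; see also Sakai and Iwata
\cite{sai}. For noncommuting states and general orders, the comparisons
known to us are the monotonicity of $H_t$ and the interpolation
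inequalities behind it \cite{bei}. These are strict on all nontrivial
erasure pairs.

We shall prove that $M_t(\rho,\sigma)$ is a convex function of
$2^{-1/t}=M_t(1,0)$, and hence that
\[
\delta_r(\rho\|\sigma)\leqslant\delta_t(\rho\|\sigma),\qquad
\tfrac12\leqslant r<t\leqslant\infty,
\]
with equality only for erasure pairs (Theorems \ref{main} and
\ref{chain}). The optimizer in (\ref{defN}) is never computed. Section 4
gives a lower bound for the second variation in the order, by an
expression in which the order no longer appears explicitly. Section 3
bounds that expression by its value on a commutative model.

\section{A Commutative Model for Two Matrices}

In this section and the next, $a_1,a_2$ are positive definite and
\[
\omega=a_1+a_2,\qquad k_i=\ln\omega-\ln a_i .
\]
For a Hermitian matrix $Z$ put
\begin{equation}\label{defW}
W(Z)=\sum_{i=1}^2\Big[\Tr a_ik_i^2-\tfrac12\Tr a_i(k_i-Z)^2\Big].
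\end{equation}
For a number $x\in[0,1]$ we write $x_1=x$ and $x_2=1-x$. The positive
and negative parts of a Hermitian matrix $Y$ are $Y_+$ and $Y_-$, so
that $Y=Y_+-Y_-$.

Let $\Delta_p=a_1-p\,\omega$, and let $P_p$ be the projection onto the
support of $(\Delta_p)_+$. There is $p_0>0$ such that $P_p=\one$ for
$p\leqslant p_0$ and $P_p=0$ for $p\geqslant1-p_0$. The matrix
$\Delta_p$ is invertible except at finitely many $p$.

The function $p\mapsto\Tr(\Delta_p)_+$ is convex, with derivative
$-\Tr\omega P_p$ almost everywhere. Its second derivative is a positive
measure $\mu$ with compact support in $(0,1)$. Therefore
\begin{equation}\label{mu}
\Tr(\Delta_p)_+=\int(x-p)_+\,d\mu(x),\qquad
\Tr a_iP_p=\int_{x>p}x_i\,d\mu(x),
\end{equation}
the latter for almost every $p$. For $\phi\in C^1(0,1)$ define the
Hermitian matrix
\[
\widehat\phi=\phi(p_0)\one+\int_{p_0}^{1-p_0}\phi'(p)P_p\,dp .
\]
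By (\ref{mu}),
\begin{equation}\label{first}
\Tr a_i\widehat\phi=\int x_i\,\phi(x)\,d\mu(x).
\end{equation}

The measure $\mu$ is the commutative model behind the quantum
$f$-divergences of Hirche and Tomamichel \cite{hit}. The next property
is a form of the operator layer cake theorem \cite{chl,lhc}. We derive
it from Frenkel's formula.

\begin{property}\label{cake}
Let $\ell_i(x)=-\ln x_i$. Then $k_i=\widehat{\ell_i}$.
\end{property}

\begin{proof}
For positive definite $a$ and $\omega$, Frenkel \cite[Theorem 6]{fre}
proved
\[
\Tr\big[a(\ln a-\ln\omega)-a+\omega\big]
=\int_{-\infty}^{\infty}
\frac{\Tr\big((1-s)a+s\omega\big)_-}{|s|(s-1)^2}\,ds .
\]
If $a<\omega$, only $s<0$ contributes, and the substitution $p=s/(s-1)$
turns the right side into $\int_0^1\Tr(p\,\omega-a)_+\,dp/p$. The
integrand vanishes near $p=0$. It is Lipschitz in $a$, and it is
differentiable in $a$ for all but finitely many $p$. Differentiating at
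$a=a_1$ and at $a=a_2$, with $\omega$ fixed, we obtain
\[
k_1=\int_0^1(\one-P_p)\frac{dp}{p},\qquad
k_2=\int_0^1P_p\,\frac{dp}{1-p}.
\]
These are the stated identities.
\end{proof}

The projections $P_p$ need not commute, so (\ref{first}) does not extend
to squares. The discrepancy is given by a nonnegative kernel.

\begin{proposition}\label{square}
There is a bounded function $\nu\geqslant0$ with compact support in
$(0,1)^2$ such that, for $i=1,2$ and all $\phi\in C^1(0,1)$,
\begin{equation}\label{second}
\Tr a_i\widehat\phi^{\,2}=\int x_i\,\phi(x)^2\,d\mu(x)
+\iint p_i\,\phi'(p)\phi'(q)\,\nu(p,q)\,dp\,dq .
\end{equation}
\end{proposition}

\begin{proof}
For $p<q$ set
\[
\nu(p,q)=\frac{2\Tr(\one-P_p)(\Delta_q)_+}{q-p},\qquad
\nu(q,p)=\frac{2\Tr(\Delta_p)_-P_q}{q-p}.
\]
Both numbers are nonnegative. Both vanish if $p\leqslant p_0$ or
$q\geqslant1-p_0$. We have
\[
a_i=\frac{q_i\Delta_p-p_i\Delta_q}{q-p},\qquad
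\Delta_p(\one-P_p)=-(\Delta_p)_-,\qquad P_q\Delta_q=(\Delta_q)_+ .
\]
It follows that
\begin{equation}\label{nest}
\begin{split}
2\Tr a_iP_pP_q-2\Tr a_iP_q&=-2\Tr a_i(\one-P_p)P_q\\
&=p_i\,\nu(p,q)+q_i\,\nu(q,p).
\end{split}
\end{equation}
Adding (\ref{nest}) over $i$ shows that $\nu$ is bounded.

Now expand $\Tr a_i\widehat\phi^{\,2}$. Its part of degree two in the
projections is
\[
2\iint_{p_0<p<q}\phi'(p)\phi'(q)\operatorname{Re}\Tr a_iP_pP_q\,dp\,dq .
\]
If we replace $P_pP_q$ by $P_q$ here, then by (\ref{mu}) the whole
expansion becomes $\int x_i\phi^2\,d\mu$. By (\ref{nest}), the difference
is the last term of (\ref{second}).
\end{proof}

\begin{proposition}\label{key}
There is a continuous function $\chi\geqslant0$ on $[0,1]$, independent
of $a_1,a_2$ and vanishing only at $0$, $1/2$ and $1$, such that for
$z(x)=4Lx(1-x)$ we have
\begin{equation}\label{keyineq}
W(\widehat z)-L\sum_i\Tr a_ik_i\geqslant\int\chi\,d\mu\geqslant0 .
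\end{equation}
\end{proposition}

\begin{proof}
By Property \ref{cake}, (\ref{first}) and (\ref{second}), the left side
of (\ref{keyineq}) equals $\int\chi\,d\mu+\iint K\nu$, where
\begin{align*}
\chi(x)&=\sum_ix_i\Big[\ell_i^2-\tfrac12(\ell_i-z)^2-L\ell_i\Big](x),\\
K(p,q)&=\sum_ip_i\Big[\ell_i'(p)\ell_i'(q)
-\tfrac12\big(\ell_i'(p)-z'(p)\big)\big(\ell_i'(q)-z'(q)\big)\Big].
\end{align*}

\textit{The kernel $K$ is positive.} We have $\sum_ip_i\ell_i'(p)=0$ and
\[
\sum_ip_i\ell_i'(q)=\frac{q-p}{q(1-q)},\qquad
\sum_ip_i\ell_i'(p)\ell_i'(q)=\frac1{q(1-q)} .
\]
Put $v=1-2p$, $w=1-2q$ and $y=w+2Lw(1-w^2)$. Then
\begin{align*}
2q(1-q)K(p,q)&=1+z'(p)(q-p)-q(1-q)z'(p)z'(q)\\
&=1+2Lv(v-y)\geqslant1-\tfrac12Ly^2 .
\end{align*}
This is positive, because $|y|\leqslant1+4L/(3\sqrt3)<1.54$ and $L<0.7$.

\textit{The function $\chi$ has the stated properties.} It extends
continuously to $[0,1]$ and vanishes at $0$, $1/2$ and $1$. Let $v=1-2x$
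with $0<|v|<1$, let $\theta=\operatorname{artanh}v$, and put
\[
D=L-\sum_ix_i\ell_i(x)=\sum_{j\geqslant1}c_jv^{2j},\qquad
c_j=\frac1{2j(2j-1)} .
\]
The variance of $\ell_i(x)$ under the weights $x_i$ is
$(1-v^2)\theta^2$, and $z=L(1-v^2)$. Hence
\begin{align*}
2\chi&=(1-v^2)\theta^2-(Lv^2-D)^2-2D(L-D)\\
&=(1-v^2)(\theta^2-2LD)-(Lv^2-D)(Lv^2+D).
\end{align*}
Let $R_j=\sum_{m\geqslant j}c_m$. Since $R_1=L$, we have
\[
Lv^2-D=(1-v^2)\sum_{j\geqslant2}R_jv^{2j-2}\geqslant0,\qquad
Lv^2+D\leqslant2Lv^2 .
\]
Therefore
\[
\frac{2\chi}{1-v^2}\geqslant\theta^2-Lv^2
-2L\sum_{j\geqslant2}(c_j+R_j)v^{2j}.
\]
The coefficient of $v^{2j}$ in $\theta^2$ is
$\frac1j\big(1+\frac13+\dots+\frac1{2j-1}\big)\geqslant\frac1j$. For
$j\geqslant2$ we have $c_j\leqslant\frac1{6j}$ and
\[
R_j\leqslant\sum_{m\geqslant j}\frac1{4m(m-1)}=\frac1{4(j-1)}
\leqslant\frac1{2j}.
\]
Thus $2L(c_j+R_j)\leqslant\frac{4L}{3j}<\frac1j$. As also $L<1$, every
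coefficient on the right is positive, and $\chi(x)>0$.
\end{proof}

\section{Bounds on the Second Variation}

For $c>0$ and $\alpha,\alpha'>0$ let
\[
\kappa_c(\alpha,\alpha')=\frac{\alpha-\alpha'}{2}\,
\frac{\alpha^c+\alpha'^c}{\alpha^c-\alpha'^c}
=\frac{\alpha+\alpha'}{2}\,\frac{\tanh\theta}{\tanh c\theta},\qquad
\theta=\tfrac12\ln\frac{\alpha}{\alpha'} .
\]
By continuity, $\kappa_c(\alpha,\alpha)=\alpha/c$ and
$\kappa_c(\alpha,0)=\alpha/2$. For $a\geqslant0$ with eigenvalues
$\alpha_j$, and Hermitian $y$ written in an eigenbasis of $a$, define
\[
\cQ_{a,c}(y)=\sum_{j,k}\kappa_c(\alpha_j,\alpha_k)\,|y_{jk}|^2 .
\]

\begin{property}\label{taylor}
Let $a>0$, $c>0$, and let $y$ be Hermitian. As $\varepsilon\to0$,
\begin{equation}\label{tay1}
c\Tr\big(a^{c/2}e^{\varepsilon y}a^{c/2}\big)^{1/c}
=c\Tr a+\varepsilon\Tr ay+\frac{\varepsilon^2}{2}\cQ_{a,c}(y)
+O(\varepsilon^3),
\end{equation}
and
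\begin{multline}\label{tay2}
(c+\varepsilon)\Tr\big(a^{c/2}e^{\varepsilon(y+\ln a)}a^{c/2}
\big)^{1/(c+\varepsilon)}\\
=(c+\varepsilon)\Tr a+\varepsilon\Tr ay
+\frac{\varepsilon^2}{2}\cQ_{a,c}(y)+O(\varepsilon^3).
\end{multline}
\end{property}

\begin{proof}
The gradient of $Y\mapsto c\Tr Y^{1/c}$ is $Y^{1/c-1}$. This gives the
linear term in (\ref{tay1}). By the divided difference formula
\cite[Chapter V]{bha}, the second derivative at $\varepsilon=0$ is
\[
\Tr ay^2+\sum_{j,k}\alpha_j^c\alpha_k^c\,
\frac{\alpha_j^{1-c}-\alpha_k^{1-c}}{\alpha_j^c-\alpha_k^c}\,|y_{jk}|^2
=\cQ_{a,c}(y).
\]
The remainder is locally uniform in $c$ and $y$. Next,
$a^{-\varepsilon/2}e^{\varepsilon(y+\ln a)}a^{-\varepsilon/2}
=e^{\varepsilon y_\varepsilon}$ with $y_\varepsilon=y+O(\varepsilon^2)$.
Applying (\ref{tay1}) with $c+\varepsilon$ and $y_\varepsilon$ gives
(\ref{tay2}).
\end{proof}

\begin{property}\label{concave}
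For $0<b<1$ and fixed Hermitian $y$, the map $a\mapsto\cQ_{a,b}(y)$ is
concave on positive semidefinite matrices.
\end{property}

\begin{proof}
Let $g(x)=(x-1)/(x^b-1)$. Since
\[
\frac1{g(x)}=\frac{\sin\pi b}{\pi}\int_0^\infty
\frac{\lambda^b\,d\lambda}{(x+\lambda)(1+\lambda)},
\]
$g$ is operator monotone. The function $\kappa_b$ is the symmetrization
of $\alpha'g(\alpha/\alpha')$. So $\cQ_{a,b}$ is the quadratic form of
the operator connection with representing function $g$, applied to right
and left multiplication by $a$. Operator connections are jointly concave
\cite{kua}. Singular $a$ are covered by continuity.
\end{proof}

The right side of the next bound does not depend on $b$.

\begin{proposition}\label{hess}
For every $b\in(0,1)$ and every Hermitian $Z$ there is a Hermitian $u$
such that
\begin{equation}\label{hessineq}
\sum_{i=1}^2\cQ_{a_i,1+b}(k_i+u)-\cQ_{\omega,b}(u)\geqslant W(Z).
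\end{equation}
\end{proposition}

\begin{proof}
Write $\langle X,Y\rangle=\operatorname{Re}\Tr X^*Y$,
$\|X\|^2=\langle X,X\rangle$ and $X^{\he}=(X+X^*)/2$. For Hermitian $Y$
define the dual form
\[
\cQ_a^*(Y)=\sup_{v=v^*}\{2\Tr vY-\cQ_{a,b}(v)\}
=\sum_{j,k}\frac{|Y_{jk}|^2}{\kappa_b(\alpha_j,\alpha_k)},
\]
with the convention $0/0=0$.

\textit{Step 1: one matrix.} Let $a>0$, let $B$ be any square matrix of
the same size, and let $y$ be Hermitian. We claim that
\begin{align}
\cQ_{a,1+b}(y)&\geqslant2\langle ya^{1/2},B\rangle-\|B\|^2
-\cQ_a^*\big((a^{1/2}B)^{\he}\big),\label{s1}\\
\cQ_a^*\big((a^{1/2}B)^{\he}\big)&\leqslant
\cQ_a^*\big((Ba^{1/2})^{\he}\big)+\|B-ya^{1/2}\|^2 .\label{s2}
\end{align}
Take $a$ diagonal. To each ordered pair $(j,k)$ attach the vectors
\[
\beta=(B_{jk},\overline{B_{kj}}),\qquad
e=\frac{(\sqrt{\alpha_k},\sqrt{\alpha_j})}{\sqrt{\alpha_j+\alpha_k}},
\qquad
f=\frac{(\sqrt{\alpha_j},\sqrt{\alpha_k})}{\sqrt{\alpha_j+\alpha_k}},
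\]
and the numbers $\theta=\frac12\ln(\alpha_j/\alpha_k)$ and
$\gamma=\tanh b\theta/\tanh\theta\in(0,1]$. Summing over all ordered
pairs, we have $\|B\|^2=\frac12\sum|\beta|^2$ and
\[
\cQ_a^*\big((Ba^{1/2})^{\he}\big)=\tfrac12\sum\gamma|e\cdot\beta|^2,
\qquad
\cQ_a^*\big((a^{1/2}B)^{\he}\big)=\tfrac12\sum\gamma|f\cdot\beta|^2 .
\]
The vector attached in the same way to $ya^{1/2}$ is
$y_{jk}\sqrt{\alpha_j+\alpha_k}\,e$.

We have $(e\cdot f)^2=1-\tanh^2\theta$. Hence the maximum over
$\beta\in\mathbb C^2$ of the $(j,k)$ term on the right of (\ref{s1}) is
\[
\frac{\alpha_j+\alpha_k}{2}\,|y_{jk}|^2\,
e^{T}(\one+\gamma ff^{T})^{-1}e
=\frac{\alpha_j+\alpha_k}{2}\,|y_{jk}|^2\,
\frac{1+\gamma\tanh^2\theta}{1+\gamma}.
\]
By the addition formula for $\tanh$, this is
$\kappa_{1+b}(\alpha_j,\alpha_k)|y_{jk}|^2$. This proves (\ref{s1}).
Inequality (\ref{s2}) follows because, for every $\lambda\in\mathbb C$,
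\[
\gamma\big(|f\cdot\beta|^2-|e\cdot\beta|^2\big)\leqslant
|\beta|^2-|e\cdot\beta|^2\leqslant|\beta-\lambda e|^2 .
\]

\textit{Step 2: two blocks.} Let $C=(a_1^{1/2}\ \ a_2^{1/2})$, and let
$B=(B_1\ \ B_2)$ be any $n\times2n$ matrix. We claim that
\begin{equation}\label{s3}
\begin{split}
\sum_i\cQ_{a_i}^*\big((a_i^{1/2}B_i)^{\he}\big)
&\leqslant\cQ_{C^*C}^*\big((C^*B)^{\he}\big)\\
&\leqslant\cQ_\omega^*\big((BC^*)^{\he}\big)+\|B-ZC\|^2 .
\end{split}
\end{equation}
Let $U=\one\oplus(-\one)$. The average of $C^*C$ and $UC^*CU$ is
$a_1\oplus a_2$. A block diagonal matrix $v=v_1\oplus v_2$ commutes with
$U$, so Property \ref{concave} gives
$\cQ_{C^*C,b}(v)\leqslant\sum_i\cQ_{a_i,b}(v_i)$. Restricting the
supremum that defines $\cQ^*_{C^*C}$ to such $v$ proves the first
inequality.

The second inequality is unchanged if $B$ and $C$ are multiplied on the
right by one unitary matrix. Since $CC^*=\omega$, we may therefore take
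$C=(\omega^{1/2}\ \ 0)$ and write $B=(B'\ \ B'')$. As
$\kappa_b(\alpha,0)=\alpha/2$,
\[
\cQ_{C^*C}^*\big((C^*B)^{\he}\big)
=\cQ_\omega^*\big((\omega^{1/2}B')^{\he}\big)+\|B''\|^2 .
\]
Now apply (\ref{s2}) with $a=\omega$ and $y=Z$.

\textit{Step 3: choice of $B$ and $u$.} Let
$\xi=(k_1a_1^{1/2}\ \ k_2a_2^{1/2})$ and $B=(\xi+ZC)/2$. Choose $u$ with
\[
2\Tr u(BC^*)^{\he}-\cQ_{\omega,b}(u)=\cQ_\omega^*\big((BC^*)^{\he}\big).
\]
Apply (\ref{s1}) to $a_i$, $B_i$ and $y=k_i+u$, add over $i$, and use
(\ref{s3}). The terms containing $\cQ_\omega^*$ cancel. So the left side
of (\ref{hessineq}) is at least
\[
2\langle\xi,B\rangle-\|B\|^2-\|B-ZC\|^2
=\|\xi\|^2-\tfrac12\|\xi-ZC\|^2=W(Z). \qedhere
\]
\end{proof}

\section{Inequalities among Quantum Mean Divergence Measures}

\begin{theorem}\label{main}
Let $\rho,\sigma$ be positive semidefinite matrices of the same size. On
the range $1/2\leqslant t\leqslant\infty$, the mean $M_t(\rho,\sigma)$
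is a convex function of $2^{-1/t}$. Equivalently, $N_t(\rho,\sigma)$ is
a convex function of $2^{1/t}$. Thus the normalized mean difference
\[
\frac{M_t(\rho,\sigma)-M_r(\rho,\sigma)}{2^{-1/t}-2^{-1/r}},\qquad
r\neq t,
\]
is non-decreasing in each of $r,t\in[1/2,\infty]$.
\end{theorem}

The two forms are equivalent on any interval of orders, because $g(y)$
is convex if and only if $yg(1/y)$ is convex. We need two propositions.
The first treats $t<1$, and the second reduces $t>1$ to that case.

\begin{proposition}\label{below}
$N_t(\rho,\sigma)$ is a convex function of $2^{1/t}$ for $1/2<t<1$.
\end{proposition}

\begin{proof}
For these orders $b\in(0,1)$, and (\ref{defN}) is the maximum of a
continuous function over all states. So $N_t$ is continuous in
$(\rho,\sigma)$, and we may assume that $\rho_1=\rho$ and
$\rho_2=\sigma$ are positive definite. Write $N(b)$ for $N_t$.
Optimizing over the trace of $\omega$ shows that
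\begin{equation}\label{free}
N(b)=\max_{\omega\geqslant0}\Big\{(1+b)\sum_i
\Tr\big(\omega^{b/2}\rho_i\,\omega^{b/2}\big)^{1/(1+b)}
-b\Tr\omega\Big\}.
\end{equation}

Fix $b$ and a maximizer $\omega$. It is positive definite. Indeed, adding
$\varepsilon$ times the projection onto a nonzero kernel would raise the
first term by at least a constant times $\varepsilon^{b/(1+b)}$, at a
cost $O(\varepsilon)$ in the second. Put
\[
a_i=\big(\omega^{b/2}\rho_i\,\omega^{b/2}\big)^{1/(1+b)} .
\]
For $E>0$ and $b'\in(0,1)$, insert the matrix
$(\omega^{b/2}E\omega^{b/2})^{1/b'}$ into formula (\ref{free}) for
$N(b')$. Since $XY$ and $YX$ have the same eigenvalues, we get
\begin{multline}\label{trial}
N(b')\geqslant(1+b')\sum_i
\Tr\big(a_i^{(1+b)/2}Ea_i^{(1+b)/2}\big)^{1/(1+b')}\\
-b'\Tr\big(\omega^{b/2}E\omega^{b/2}\big)^{1/b'},
\end{multline}
with equality for $b'=b$ and $E=\one$.

First take $b'=b$ and $E=e^{\varepsilon y}$. The term linear in
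$\varepsilon$ must vanish for every Hermitian $y$, so (\ref{tay1}) gives
$a_1+a_2=\omega$. We are thus in the setting of Sections 3 and 4.

Let $u$ be given by Proposition \ref{hess} for $Z=\widehat z$. Let
$m(\varepsilon)$ be the right side of (\ref{trial}) for
$b'=b+\varepsilon$ and $E=e^{\varepsilon(u+\ln\omega)}$. This function is
smooth, $m(\varepsilon)\leqslant N(b+\varepsilon)$, and $m(0)=N(b)$. By
(\ref{tay2}),
\[
m'(0)=\sum_i\Tr a_ik_i,\qquad
m''(0)=\sum_i\cQ_{a_i,1+b}(k_i+u)-\cQ_{\omega,b}(u).
\]
Propositions \ref{hess} and \ref{key} give $m''(0)\geqslant Lm'(0)$. This
says that the second derivative of $m$ in the variable
$2^{b+\varepsilon}$ is nonnegative at $\varepsilon=0$.

Hence, as a function of $x=2^b$, the continuous function $N$ is touched
from below at every point by a smooth function whose second derivative
there is nonnegative. If $N$ were not convex, then for some affine $l$
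and small $\eta>0$ the function $N+\eta x^2-l$ would have an interior
local maximum. The same would hold with $N$ replaced by the touching
function at that point. This is impossible, as the second derivative is
then at least $2\eta$.
\end{proof}

The next identity is the case we need of the duality for sandwiched
entropies \cite{mds,bei}, in the form used by Renes \cite{ren} for
channels. Let $t^*$ be defined by $1/t+1/t^*=2$.

\begin{proposition}\label{dual}
Let $\rho=C_1C_1^*$ and $\sigma=C_2C_2^*$. Put $C=(C_1\ \ C_2)$,
$\Gamma=C^*C$ and $U=\one\oplus(-\one)$. Then for $1<t<\infty$,
\[
N_t(\rho,\sigma)=M_{t^*}(\Gamma,U\Gamma U).
\]
\end{proposition}

\begin{proof}
Let $s=1-1/t=1/t^*-1\in(0,1)$. By H\"{o}lder's inequality and its
equality case,
\[
N_t(\rho,\sigma)=\inf_\omega\max_\tau\ \Tr\omega^{-s}C\tau^sC^*,
\]
where $\tau$ runs over the states commuting with $U$. The trace is convex
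in $\omega$ and concave in $\tau$, so Sion's minimax theorem allows us to
exchange the two operations. Again by H\"{o}lder's inequality,
$\inf_\omega\Tr\omega^{-s}Y=(\Tr Y^{t^*})^{1/t^*}$ for $Y\geqslant0$.
Hence
\[
N_t(\rho,\sigma)=\max_{\tau=U\tau U}
\Big[\Tr\big(\tau^{s/2}\Gamma\tau^{s/2}\big)^{t^*}\Big]^{1/t^*}.
\]
The sum of traces in the definition of $N_{t^*}(\Gamma,U\Gamma U)$ is
concave in $\tau$, since $\tau^s$ is operator concave and $\Tr Y^{t^*}$
is increasing and concave. It is also invariant under
$\tau\mapsto U\tau U$. So its maximum is attained at a state commuting
with $U$, where the two traces are equal. This gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{below}, $M_{t^*}(\Gamma,U\Gamma U)$ is a convex
function of $2^{-1/t^*}=2^{1/t}/4$ for $1<t<\infty$. By Proposition
\ref{dual}, so is $N_t(\rho,\sigma)$. Thus $N_t$ is convex in $2^{1/t}$ on
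each side of $t=1$. By (\ref{NH}) and Property \ref{known}(i), it is
differentiable at $t=1$ and continuous at the endpoints. Hence it is
convex on the whole interval.
\end{proof}

\begin{theorem}\label{chain}
For any two states and $1/2\leqslant r<t\leqslant\infty$,
\begin{equation}\label{mono}
\delta_r(\rho\|\sigma)\leqslant\delta_t(\rho\|\sigma),
\end{equation}
with equality if and only if $(\rho,\sigma)$ is an erasure pair. The
bound is attained at every value of $\delta_r$ in $[0,1]$. In particular,
\[
h(\rho\|\sigma)\leqslant\frac{I(\rho\|\sigma)}{\ln2}\leqslant
\frac{M_{SA}(\rho\|\sigma)}{\sqrt2-1}\leqslant\frac12\|\rho-\sigma\|_1 .
\]
\end{theorem}

\begin{proof}
The number $\delta_t$ is the slope of a chord of the convex function
$2^{1-1/t}\mapsto M_t$, drawn from the point of order $1$. This gives
(\ref{mono}). In view of Example \ref{erasure}, it remains to show that
equality forces an erasure pair.

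Suppose $\delta_r=\delta_t$, and put $a_1=\rho/2$ and $a_2=\sigma/2$.
Then $N_t(a_1,a_2)$ is affine in $2^b$ on a nondegenerate interval with
endpoint $b=0$. By (\ref{NH}) and Property \ref{known}(i),
\[
N_t(a_1,a_2)=1+b\sum_i\Tr a_ik_i+\frac{b^2}{2}\sum_i\Tr a_ik_i^2+o(b^2).
\]
Comparing coefficients gives $\sum_i\Tr a_ik_i^2=L\sum_i\Tr a_ik_i$.

Apply Proposition \ref{key} to the matrices $a_i+\eta\one$, and note that
$W(Z)\leqslant\sum_i\Tr a_ik_i^2$. As $\eta\downarrow0$, both sums
converge to their values at $\eta=0$, because the support of $a_i$ lies
in that of $a_1+a_2$. A weak limit $\mu$ of the corresponding measures on
$[0,1]$ satisfies the first identity in (\ref{mu}), and
$\int\chi\,d\mu=0$. So $\mu$ is carried by $\{0,1/2,1\}$, and
$p\mapsto\Tr(\Delta_p)_+$ is affine on $[0,1/2]$.

Let $P=P_{1/4}$. The affine function $\Tr P\Delta_p$ lies below
$\Tr(\Delta_p)_+$ and touches it at $p=1/4$. So the two agree on
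$[0,1/2]$. For these $p$, therefore, $P$ commutes with $\Delta_p$, and
$\Delta_p$ is nonnegative on the range of $P$ and nonpositive on its
kernel. Taking $p=0$ and $p=1/2$, we see that $P$ commutes with $\rho$
and $\sigma$, that $\rho=0$ on the kernel, and that $\rho\geqslant\sigma$
on the range.

Put $\rho_0=(\rho-\sigma)_+$ and $\sigma_0=(\rho-\sigma)_-$. We have just
shown that $\sigma_0=\sigma(\one-P)$, so $\rho\sigma_0=0$. By symmetry
$\sigma\rho_0=0$. The matrix $\tau=\rho-\rho_0=\sigma-\sigma_0$ then
annihilates both $\rho_0$ and $\sigma_0$. It is the compression of $\rho$
to the kernel of $\rho-\sigma$, so $\tau\geqslant0$. Thus $(\rho,\sigma)$
is an erasure pair.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Theorem \ref{main} allows arbitrary prior probabilities. For a
bit with finite-dimensional quantum side information it shows that
$(e^{bH_t}-1)/(2^b-1)$ is non-increasing in $t\in[1/2,\infty]$. At
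$t=\infty$ this ratio is twice the least probability $P_e$ of guessing
the bit wrongly. Hence, at every such order, we have the sharp bound
\[
P_e\leqslant\frac{e^{bH_t}-1}{2(2^b-1)} .
\]
\item[(ii)] Theorem \ref{main} does not extend as it stands to three
matrices. Let $\psi_1,\psi_2,\psi_3$ be the projections onto three lines
of $\mathbb R^2$ at mutual angles $\pi/3$, and use the three terms
$\psi_i/3$ in (\ref{defN}). Since $\sum_i\psi_i=\frac32\one$, the
Cauchy--Schwarz inequality gives $N_{1/2}\leqslant3/2$. Also
$N_\infty\leqslant\Tr(\one/3)=2/3$. The monotonicity of $H_t$, which
holds for any number of terms, forces $N_t=(3/2)^b$. This is strictly
concave in $2^b$.
\end{itemize}
\end{remark}

\section{Comparison with Fidelity and Trace Distance}

We now turn to bounds in the opposite direction. For diagonal states,
the chain in \cite[Theorem 5.1]{tan} gives $M_{SA}\leqslant h$. The
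following example shows that no multiple of $h$ bounds $M_{SA}$ for
general states.

\begin{example}\label{pure}
Let $\rho,\sigma$ have rank one and let $h=h(\rho\|\sigma)$. Then
\begin{equation}\label{pureM}
M_t(\rho,\sigma)=\Big[(1-h/2)^{t^*}+(h/2)^{t^*}\Big]^{1/t^*}.
\end{equation}
For $1<t<\infty$, apply Proposition \ref{dual} to unit vectors $C_1,C_2$
with inner product $1-h$. The matrices $\Gamma$ and $U\Gamma U$ commute,
with eigenvalues $(2-h,h)$ and $(h,2-h)$, and Property \ref{known}(iii)
gives (\ref{pureM}). For $1/2<t<1$, apply Proposition \ref{dual} at the
order $t^*$ to the numbers $1-h/2$ and $h/2$. Then $\Gamma$ and
$U\Gamma U$ are states of rank one with fidelity $1-h$. The remaining
orders follow by continuity. In particular,
$M_{SA}\sim\frac32(h/2)^{2/3}$ as $h\to0$.
\end{example}

\begin{theorem}\label{range}
Let $(\rho,\sigma)$ run over all pairs of states of all finite
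dimensions, and let values at $t=1$ be understood as limits.
\begin{itemize}
\item[(i)] For $1/2<t\leqslant\infty$, the joint range of
$(\delta_{1/2},\delta_t)$ is the set of $(x,y)$ with
$0\leqslant x\leqslant1$ and
\[
x\leqslant y\leqslant
\frac{\big[(1-x/2)^{t^*}+(x/2)^{t^*}\big]^{1/t^*}-1}{2^{1-1/t}-1}.
\]
\item[(ii)] For $1/2\leqslant t<\infty$, the joint range of
$(\delta_\infty,\delta_t)$ is the set of $(x,y)$ with
$0\leqslant x\leqslant1$ and
\[
\frac{M_t(1+x,1-x)-1}{2^{1-1/t}-1}\leqslant y\leqslant x .
\]
\item[(iii)] Let $1/2\leqslant r<t\leqslant\infty$. An inequality
$\delta_t\leqslant c\,\delta_r$ holds for some finite constant $c$ if and
only if $t<1$. The best constant is then
\[
c=\frac{1-2^{1-1/r}}{1-2^{1-1/t}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The linear bounds in (i) and (ii) are cases of Theorem \ref{chain}, and
erasure pairs attain them.

By Uhlmann's theorem, $\rho$ and $\sigma$ have purifications with the
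same fidelity. Data processing and (\ref{pureM}) give the upper bound in
(i), and states of rank one attain it.

For (ii), measure the projection onto the support of $(\rho-\sigma)_+$.
This gives distributions $(p,1-p)$ and $(q,1-q)$ with $p-q=x$. The scalar
mean $M_t$ is symmetric and homogeneous. It is convex for $t>1$ and
concave for $t<1$. So $M_t(p,q)+M_t(1-q,1-p)$ is at least $M_t(1+x,1-x)$
for $t>1$, and at most this number for $t<1$. Data processing gives the
lower bound, which is attained when $p=1-q=(1+x)/2$.

By Property \ref{known}(iii) each joint range is convex. It therefore
contains every point between the two attained bounds.

For (iii), first let $r<t<1$. For a state $\omega$, H\"{o}lder's
inequality shows that $\|\omega^{b/2}\rho\,\omega^{b/2}\|_t$ is
non-decreasing in $t$. Together with the monotonicity of scalar means,
this gives $1-M_t\leqslant1-M_r$, which is the stated inequality. By
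(\ref{pureM}), both sides are asymptotic to $h/2$ for states of rank one
as $h\to0$. So the constant is best possible.

For the same states, $\delta_t$ has order $h$ if $t<1$, order
$h\ln(1/h)$ if $t=1$, and order $h^{t^*}$ if $t>1$. Since $t^*$ is
strictly decreasing in $t$, the ratio $\delta_t/\delta_r$ is unbounded
whenever $t\geqslant1$ and $r<t$.
\end{proof}

\begin{remark}
For $t=\infty$, part (i) is the pair of inequalities of Fuchs and van de
Graaf \cite{fvg}. For $t=1$ its upper bound is due to Roga, Fannes and
\.{Z}yczkowski \cite{rfz}. The curved boundaries above come from the
usual data processing arguments, and the straight ones from Theorem
\ref{main}. When $1/2<r<t<\infty$, Theorem \ref{chain} gives the exact
lower boundary of the joint range of $(\delta_r,\delta_t)$. We have not
determined its upper boundary.
\end{remark}

\end{document}
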